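# Properties of Support Vector Machines from a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A Support Vector Machine (SVM) separates two classes by a hyperplane in feature space that depends on a regularization parameter $C$. Pontil and Verri showed that the normal to this hyperplane is a sum of two orthogonal terms, one determined by the margin vectors and one proportional to $C$. We give a short proof in which both terms come from one orthogonal projection and no linear system is solved. The proof holds for every training set and every solution of the dual problem. For all but finitely many $C$, it predicts the effect of a small change of $C$ on the normal. We also show that the margin vectors are affinely independent exactly for the extreme dual solutions. Such a solution always exists, and a unique solution is extreme. In feature dimension $m$, an extreme solution has at most $m+1$ margin vectors, while other solutions may have more. For every solution, $m+1$ support vectors suffice to write the normal.

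## 1 Introduction

An SVM (Cortes and Vapnik 1995) is trained by solving a quadratic program that gives each training point a multiplier between $0$ and $C$. Points with a positive multiplier are the *support vectors*. They are called *errors* if the multiplier equals $C$ and *margin vectors* otherwise.

Pontil and Verri (1998) found that the normal to the optimal hyperplane has the form $\mathbf w_1+C\mathbf w_2$, where $\mathbf w_1\perp\mathbf w_2$ and $\mathbf w_1$ depends on the margin vectors alone. They also found that there are at most $m+1$ margin vectors in dimension $m$. Their proof eliminates one multiplier and the threshold, inverts a Gram matrix to obtain the other multipliers, and substitutes back to check orthogonality. Invertibility is sketched through a linear complementarity problem, whose solution is taken to be a vertex.

Later work also starts by solving for the multipliers. Hastie et al. (2004) follow them as $C$ varies, using a linear system assumed to be nonsingular. Singular systems are handled by pivoting in (Gärtner et al. 2009) and by linear programming in (Ong, Shao, and Yang 2010). These papers provide algorithms, which we do not.

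Our aim is to show that the proof becomes much shorter in the opposite order. In plain words, the margin vectors span a flat. The component of the normal along this flat is fixed, because the decision function must reproduce their labels. The component across the flat is proportional to $C$, because shifting weight among the margin vectors cannot alter it, and every other multiplier is $0$ or $C$. Orthogonality then holds by construction, invertibility plays no part in the decomposition, and the multipliers are read off afterwards.

The tools are classical. Moving along a linear dependence, as in section 3.1, is the argument of Carathéodory's theorem; see (Tibshirani 2013) for its counterpart for the lasso. Tibshirani and Taylor (2012) use projections to describe the lasso fit without rank assumptions. The convexity argument of section 3.2.2 is standard in parametric programming (Gärtner et al. 2009; Mairal and Yu 2012). Nonuniqueness of the SVM multipliers is discussed by Burges and Crisp (2000) and Abe (2002).

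Section 2 recalls the optimality conditions. Section 3 gives the proofs, first in the linear case and then for kernels, and section 4 collects the results.

## 2 Theoretical background

In this section we fix the notation and state the textbook fact from which our proof, like the earlier ones, starts.

### 2.1 The optimal hyperplane

We are given points $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^n$ with labels $y_i\in\{-1,1\}$, both labels being present, and a number $C>0$. The points need not be distinct or separable.

**Problem P1.** Minimize $\frac12\|\mathbf w\|^2+C\sum_i\xi_i$ subject to $y_i(\mathbf w\cdot\mathbf x_i+b)\ge1-\xi_i$ and $\xi_i\ge0$ for all $i$.

We call the pair $(\mathbf w,b)$ of a minimizer an *optimal separating hyperplane* (OSH), even if $\mathbf w=0$. We write the dual problem in the signed multipliers $\beta_i=y_i\alpha_i$, where the $\alpha_i$ are the usual ones, and abbreviate $X\beta=\sum_i\beta_i\mathbf x_i$.

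**Problem P2.** Minimize $\frac12\|X\beta\|^2-y\cdot\beta$ subject to $\sum_i\beta_i=0$ and $0\le y_i\beta_i\le C$ for all $i$.

From now on, a *solution* means a solution of P2.

**Definition 1.** A solution is *extreme* if it is not the midpoint of two distinct solutions.

A unique solution is extreme. In general the solutions form a nonempty compact set, and one of largest Euclidean norm is extreme, since $\|\beta+h\|^2+\|\beta-h\|^2>2\|\beta\|^2$ for $h\neq0$. So an extreme solution exists for every $C$.

### 2.2 Margin vectors and errors

**Definition 2.** The *pattern* of a feasible $\beta$ is the pair of index sets
$$I=\{i:0<y_i\beta_i<C\},\qquad J=\{i:y_i\beta_i=C\}.$$
A pattern *occurs* at $C$ if some solution for that value of $C$ has it.

For a solution, $I$ lists the margin vectors and $J$ the errors. Either set may be empty.

Problem P1 has a minimizer, and the Kuhn–Tucker theorem (Boyd and Vandenberghe 2004, section 5.5.3) reads as follows. *Let $\beta$ be feasible, with pattern $(I,J)$. Then $\beta$ is a solution and $(\mathbf w,b)$ is an OSH if and only if*
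$$
\mathbf w=X\beta,\qquad
y_i(\mathbf w\cdot\mathbf x_i+b)\ \begin{cases}=1,& i\in I,\\ \le1,& i\in J,\\ \ge1,&\text{otherwise.}\end{cases}\tag{1}
$$
Since (1) links every solution with every OSH, all solutions for a given $C$ have the same $\mathbf w=X\beta$.

## 3 Proof of the properties

Let $\beta$ be a solution with pattern $(I,J)$, and let $(\mathbf w,b)$ be an OSH. Define
$$
\begin{aligned}
L&=\{h\in\mathbb R^N:\ \textstyle\sum_i h_i=0,\ \ h_i=0\text{ for }i\notin I\},\\
A&=\{a\in\mathbb R^N:\ \textstyle\sum_i a_i=0,\ \ a_i=y_i\text{ for }i\in J,\ \ a_i=0\text{ for }i\notin I\cup J\}.
\end{aligned}
$$
Let $V=XL$, the space spanned by the differences of margin vectors. Once the pattern is given, none of these sets involves $C$.

We need two observations. First, (1) gives $\mathbf w\cdot\mathbf x_i=y_i-b$ for $i\in I$. Multiplying by $h_i$ and summing, we get
$$\mathbf w\cdot Xh=y\cdot h\qquad\text{for all }h\in L.\tag{2}$$
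Second, $\beta/C$ belongs to $A$, so that
$$A=\beta/C+L,\qquad XA=\mathbf w/C+V.\tag{3}$$

### 3.1 Number of margin vectors

By definition, the margin vectors are affinely independent when $X$ is one-to-one on $L$. For $k\in I$, this is the linear independence of the differences $\mathbf x_i-\mathbf x_k$, $i\in I\setminus\{k\}$.

**Property 1.** *The margin vectors of a solution are affinely independent if and only if the solution is extreme. An extreme solution therefore has at most $n+1$ margin vectors. For every solution, $\mathbf w$ is a linear combination of at most $n+1$ support vectors.*

Suppose that $Xh=0$ for some nonzero $h\in L$. For small $t>0$, the vectors $\beta\pm th$ are feasible and have the same pattern and the same image $\mathbf w$ as $\beta$. They satisfy (1), so $\beta$ is not extreme. Conversely, suppose that $\beta\pm h$ are solutions with $h\ne0$. Their feasibility forces $h\in L$, and the uniqueness of $\mathbf w$ gives $Xh=0$.

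For the last assertion, take a maximal affinely independent family of support vectors. It has at most $n+1$ members and every support vector is a combination of them, so $\mathbf w=X\beta$ is one too. If $\beta$ is extreme, the family can be chosen to contain all the margin vectors. ∎

The matrix inverted by Pontil and Verri is, up to signs, the Gram matrix of the differences above. Thus every solution to which their derivation applies is extreme.

### 3.2 The role of the regularization parameter

We first describe the solutions with a given pattern, and then ask for which $C$ that pattern occurs.

#### 3.2.1 The two orthogonal terms

**Property 2.** *To each pattern that occurs there correspond orthogonal vectors $\mathbf w_1$ and $\mathbf w_2$ such that*
$$\mathbf w=\mathbf w_1+C\mathbf w_2\tag{4}$$
*at every $C$ where it occurs. The vector $\mathbf w_1$ depends only on the labeled margin vectors, and $\mathbf w_2$ only on the margin vectors and the labeled errors.*

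Let $\mathbf w_1$ be the orthogonal projection of $\mathbf w$ on $V$, and put $\mathbf w_2=(\mathbf w-\mathbf w_1)/C$. Then (4) holds, with $\mathbf w_1\in V$ and $\mathbf w_2\perp V$.

By (2), $\mathbf w_1\cdot Xh=y\cdot h$ for all $h\in L$. A vector of $V$ is determined by its dot products with the vectors of $V$, so the labeled margin vectors determine $\mathbf w_1$.

By (3), $\mathbf w_2$ lies in the flat $XA$ and is orthogonal to its direction $V$. Hence $\mathbf w_2$ is the point of $XA$ nearest the origin, and $XA$ depends only on the margin vectors and the labeled errors. ∎

If there is a margin vector $\mathbf x_k$, then $b=y_k-\mathbf w\cdot\mathbf x_k$, and the decision function splits in the same way:
$$\mathbf w\cdot\mathbf x+b=\bigl[y_k+\mathbf w_1\cdot(\mathbf x-\mathbf x_k)\bigr]+C\,\mathbf w_2\cdot(\mathbf x-\mathbf x_k).\tag{5}$$

The multipliers now follow by taking preimages in (4).

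**Property 3.** *If the margin vectors of a pattern are affinely independent, then, wherever the pattern occurs, the only solution having it is*
$$\beta=r+Cg,\tag{6}$$
*where $r$ depends only on the labeled margin vectors and $g$ only on the margin vectors and the labeled errors.*

The map $X$ is one-to-one on $L$, hence also on its translate $A$. Let $r\in L$ and $g\in A$ be the preimages of $\mathbf w_1$ and $\mathbf w_2$. The vector $\beta-r-Cg$ lies in $L$ by (3) and has image zero by (4), so it is zero. ∎

#### 3.2.2 Varying the parameter

**Property 4.** *There are finitely many values that cut the half-line $C>0$ into open intervals, on each of which the same patterns occur throughout. If $C$ and $C+\delta$ lie in one such interval, then*
$$\mathbf w(C+\delta)=\mathbf w(C)+\delta\,\mathbf w_2,\tag{7}$$
*with $\mathbf w_2$ taken from any solution at $C$. On each interval one can choose extreme solutions with fixed margin vectors, fixed errors, and multipliers affine in $C$.*

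Fix a pattern. The requirements that $C>0$, that $\beta$ be feasible with this pattern, and that $(X\beta,b)$ satisfy (1) are linear equations and inequalities in $(C,\beta,b)$. They define a convex set, so the values of $C$ at which the pattern occurs form an interval, possibly empty or a single point. There are at most $3^N$ patterns, and we cut at the endpoints of all their intervals. Equation (7) follows from (4). For the last assertion, take the pattern of an extreme solution and apply Properties 1 and 3. ∎

By (5), if there is a margin vector $\mathbf x_k$, the accompanying change of $b$ is $-\delta\,\mathbf w_2\cdot\mathbf x_k$. By (6), the pattern of an extreme solution can occur at a value $C'$ only if
$$0\le y_i(r_i+C'g_i)\le C'\qquad\text{for all }i\in I.\tag{8}$$
In general this is only an outer bound. It says more when the number of margin vectors is maximal.

**Property 5.** *Let an extreme solution have $n+1$ margin vectors. Then $\mathbf w_2=0$, the labeled margin vectors determine $(\mathbf w,b)$, and this pair is an OSH for every $C'>0$ satisfying (8). If moreover $y_i(\mathbf w\cdot\mathbf x_i+b)\ne1$ for all $i\notin I$, it is an OSH for no other $C'$.*

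Here $V=\mathbb R^n$, so $\mathbf w_2=0$ and (5) determines $(\mathbf w,b)$. Under (8), the vector $r+C'g$ is feasible for $C'$ and has image $\mathbf w$. It satisfies (1) with the same $b$, because indices outside $I$ keep their status, and equality is allowed in all three cases of (1).

Conversely, let $(\mathbf w,b)$ be an OSH for $C'$, and let $\beta'$ be a solution there. Under the extra hypothesis, (1) forces $\beta'/C'\in A$. Then $\beta'-r-C'g$ lies in $L$ and has image zero. So $\beta'=r+C'g$, and its feasibility gives (8). ∎

With fewer margin vectors, $\mathbf w_2$ vanishes exactly when $0\in XA$. This happens, for instance, whenever there are no errors, since then $A=L$.

#### 3.2.3 A worked example

Take $\mathbf x_1=(-1,0)$, $\mathbf x_2=(1,0)$, $\mathbf x_3=(0,\frac12)$, $\mathbf x_4=(0,-\frac12)$, with labels $-1,1,1,-1$. The table gives an extreme solution for each $C$. Every row can be checked against (1) with $b=0$.

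| $C$ | $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)$ | $I$ | $\mathbf w_1$ | $\mathbf w_2$ |
|---|---|---|---|---|
| $(0,\frac12]$ | $(C,C,C,C)$ | $\emptyset$ | $(0,0)$ | $(2,1)$ |
| $(\frac12,2]$ | $(\frac12,\frac12,C,C)$ | $\{1,2\}$ | $(1,0)$ | $(0,1)$ |
| $(2,\frac52)$ | $(\frac52-C,\ C-\frac32,\ 4-C,\ C)$ | $\{1,2,3\}$ | $(1,2)$ | $(0,0)$ |
| $\frac52$ | $(0,1,\frac32,\frac52)$ | $\{2,3\}$ | $(0,0)$ | $(\frac25,\frac45)$ |
| $(\frac52,\infty)$ | $(0,1,\frac32,\frac52)$ | $\{2,3,4\}$ | $(1,2)$ | $(0,0)$ |

The hyperplane turns in the second row and is fixed in the third. The example also shows that our restrictions are needed.

- For $C>2$, the multipliers $\alpha=(\frac12,\frac12,2,2)$ also satisfy (1), and give four margin vectors in the plane. So the bound $n+1$ can fail for a solution that is not extreme.
- The pattern in the fourth row does not predict the nearby normals. So exceptional values must be allowed in Property 4.
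- For the third row, (8) reads $2\le C'\le\frac52$, yet the OSH stays the same for larger $C'$. Here $\mathbf x_4$ lies on the margin, against the extra hypothesis of Property 5.

### 3.3 Nonlinear kernels

Let $K(\mathbf x,\mathbf x')=\varphi(\mathbf x)\cdot\varphi(\mathbf x')$, where $\varphi$ takes values in a real Hilbert space of dimension $m\le\infty$. In P1, projecting $\mathbf w$ on the span of $\varphi(\mathbf x_1),\dots,\varphi(\mathbf x_N)$ preserves the constraints, and lowers the norm unless $\mathbf w$ is already in that span. The problem thus lives in a Euclidean space of dimension $n\le\min(m,N)$, and Properties 1 to 5 apply to the feature points as they stand. For an extreme solution, (4) and (6) give
$$\mathbf w\cdot\varphi(\mathbf x)=\sum_{i\in I}r_iK(\mathbf x_i,\mathbf x)+C\sum_{i\in I\cup J}g_iK(\mathbf x_i,\mathbf x).$$

Suppose now that the matrix $K(\mathbf x_i,\mathbf x_j)$ is positive definite, as it is for the Gaussian kernel at distinct points (Micchelli 1986). Then $X$ is one-to-one, so the solution is unique and hence extreme. Also $0\in XA$ only if $0\in A$, which means that $J$ is empty. For such kernels, therefore, $\mathbf w_2\ne0$ exactly when there is at least one error.

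## 4 Conclusions

The orthogonal decomposition of Pontil and Verri is the splitting of the normal along and across the flat of the margin vectors. It follows from equations (2) and (3), and holds for every solution, with any number of margin vectors, in any feature space. Outside a finite set of values of $C$, it gives the exact response of the normal to a small change of $C$.

In finite dimension $m$, the normal is always a combination of at most $m+1$ support vectors. An extreme solution has at most $m+1$ margin vectors, and when it has that many they determine the hyperplane. In infinite dimension the margin vectors of an extreme solution are still affinely independent. The Appendix shows that nothing else limits their number.

Two statements of the original paper are false without a proviso. The independence of the margin vectors requires an extreme solution, and the bound on their number can fail without one. The second term of the decomposition can vanish with fewer than $m+1$ margin vectors, even for infinite kernels, and does so exactly when $0\in XA$.

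## Appendix

Here we show that the bound of Property 1 is sharp; none of the proofs above depends on this. *Any $N\ge2$ affinely independent points can be labeled so that, for all large $C$, all of them are margin vectors of an extreme solution.* The choice of signs is borrowed from Bang (1951).

Let $L$ consist of all vectors of $\mathbb R^N$ with zero sum, so that $X$ maps $L$ bijectively onto $V=XL$. Define $\mathbf v_i\in V$ by $\mathbf v_i\cdot Xh=h_i$ for all $h\in L$. Each $\mathbf v_i$ is nonzero because $N\ge2$. Choose the labels to maximize the norm of $\mathbf w=\sum_i y_i\mathbf v_i$, and write $\mathbf w=X\beta$ with $\beta\in L$. Reversing one label gives $\|\mathbf w-2y_i\mathbf v_i\|^2\le\|\mathbf w\|^2$, that is,
$$y_i\beta_i=y_i\,\mathbf v_i\cdot\mathbf w\ge\|\mathbf v_i\|^2>0.$$
Since $\sum_i\beta_i=0$, both labels are present. By construction $\mathbf w\cdot Xh=y\cdot h$ on $L$, so $y_i-\mathbf w\cdot\mathbf x_i$ has the same value $b$ for all $i$. For $C>\max_i y_i\beta_i$, conditions (1) hold with every index in $I$, and $\beta$ is extreme by Property 1. ∎

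Thus $n+1$ is attained in $\mathbb R^n$, and there is no bound when the range of $\varphi$ spans a space of infinite dimension.
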